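# Exact Multi-Period Portfolio Weights for an Exponential Utility under Return Predictability: Beyond Normal Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the multi-period portfolio choice problem for an exponential utility when returns and predictors follow a vector autoregression whose innovations need not be normal or independent. The joint density of the innovations is assumed to be positive and log-concave, with a logarithm of at most polynomial growth. The optimal weights equal the Gaussian weights plus a correction. This correction is an expectation determined by one explicit fixed point equation, and a simple iteration always converges to it. For strongly log-concave, log-smooth densities with condition number $\kappa$, the convergence is geometric with ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever the horizon, the dimension and the autoregressive matrix. If, in addition, the innovations are independent over time and the autoregression is stable with well-conditioned scale matrices, the optimal position can be computed by simulation at a cost polynomial in dimension, horizon and inverse accuracy. Without log-concavity, exponentially many evaluations of the density may be needed.

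## 1 Introduction

The portfolio theory of Markowitz (1952) concerns a single decision. An investor who can rebalance, and whose returns are predictable, must also hedge against changes in future investment opportunities. Dynamic programming describes this problem in principle (Mossin (1968), Samuelson (1969)). However, it requires a value function on the whole state space at every date, so exact solutions in discrete time are valuable and rare.

For the exponential utility

$$U(W)=-e^{-\alpha W},\qquad \alpha>0,$$

Bodnar, Parolya and Schmid (2012) gave formulas for the optimal weights when returns and predictors follow a Gaussian VAR(1) process. Deák and Rásonyi (2015) treated Gaussian autoregressive prices. Dolinsky and Zuk (2023) solved the problem for one asset with an arbitrary nondegenerate Gaussian law and delayed information. Dolinsky and Zuk (2026) also cover non-traded variables and general information structures. These solutions depend on normality, which keeps the logarithm of the value function quadratic. For normal mean-variance mixtures, Rásonyi and Sayit (2022) obtained a solution in the one-period setting.

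Observed returns are skewed and leptokurtic. In this paper we replace normality by log-concavity, subject to positivity of the density and polynomial growth of its logarithm. This admits Laplace, logistic, hyperbolic and skew-normal innovations, and it allows the innovations to be dependent over time. We show that the optimal weights are still determined by explicit matrices of the Gaussian problem, together with one static nonlinear map that describes the innovation law. No value function has to be computed. To our knowledge, no such solution was previously available for this class.

Section 2 contains the main result, Theorem 1. Corollary 1 treats normal innovations, where the formula in the 2012 preprint needs a correction if predictors are present. Corollary 2 treats the case without predictors. Section 3 shows that, under further regularity and stability conditions, the solution can be evaluated at polynomial cost, and that this fails without log-concavity. Section 4 summarizes the results.

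## 2 Multi-Period Portfolio Problem for Log-Concave Innovations

Our argument uses three known ideas.

- Exponential utility is dual to entropy minimization over martingale measures (Frittelli (2000), Grandits and Rheinländer (2002)).
- Relative entropy is the least energy of a Brownian drift (Föllmer (1985), Boué and Dupuis (1998), Lehec (2013)). Borell (2000) connected such representations with log-concavity.
- A sum of two convex functions can be minimized by the splitting methods of Lions and Mercier (1979). The contraction ratio that appears below is known for these methods (Giselsson and Boyd (2017)).

The step that joins them is that the martingale condition is affine in the drift, and that the projection onto it can be calculated explicitly.

Let $X_t$ be the returns of $k$ risky assets, let $z_t$ be a vector of $p\ge0$ predictors, and put $n=k+p$. The process $Y_t=(X_t',z_t')'$ starts at a known $Y_0$ and satisfies

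$$Y_t=\nu+\Phi Y_{t-1}+\Sigma_t^{1/2}e_t,\qquad t=1,\dots,T. \tag{1}$$

The $\Sigma_t$ are deterministic positive definite scale matrices, and $\Phi$ is arbitrary. The information at time $t$ is $\mathcal F_t=\sigma(e_1,\dots,e_t)$. On $e=(e_1',\dots,e_T')'$ we impose the following condition.

**(A)** The vector $e$ has a law $P$ with density $\exp(-V)$, where $V:\mathbb R^{nT}\to\mathbb R$ is convex and $V(e)\le C(1+|e|)^d$ for some $C,d$.

For rates of convergence we use a stronger condition.

**(B)** For some $\kappa\ge1$, both $V-|e|^2/(2\sqrt\kappa)$ and $\sqrt\kappa\,|e|^2/2-V$ are convex. In this case put $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

The normalization in (B) is a choice of scale. If the unscaled innovations are independent and their negative log-densities have Hessians between positive definite matrices $A_t$ and $\kappa A_t$, take $\Sigma_t=(\sqrt\kappa A_t)^{-1}$.

Let $R_{f,t}=1+r_{f,t}>0$ be the deterministic riskless gross return and let $\breve X_t=X_t-r_{f,t}\mathbf 1$. With portfolio weights $w_t$, wealth evolves as $W_t=W_{t-1}(R_{f,t}+w_{t-1}'\breve X_t)$. The invested amounts $W_tw_t$ may be any $\mathcal F_t$-measurable vectors, and weights are recovered from them when $W_t\ne0$. In terms of the scaled positions

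$$\theta_t=\alpha W_t\Big(\prod_{i=t+2}^TR_{f,i}\Big)w_t,$$

maximizing $E\,U(W_T)$ is the problem

$$E\exp\Big(-\sum_{t=1}^T\theta_{t-1}'\breve X_t\Big)\to\min. \tag{2}$$

With $L=[I_k\ O_{k,p}]$, the stacked excess returns are $\breve X=m+Ge$. Here $m$ is their path when $e=0$, and $G$ has blocks $G_{ti}=L\Phi^{t-i}\Sigma_i^{1/2}$ for $i\le t$ and zero otherwise. The diagonal blocks have full row rank, so $\Gamma=GG'$ is invertible. Let $\Lambda$ be the first block row and $\Omega^{-1}$ the first diagonal block of $\Gamma^{-1}$. We write $|x|_\Omega^2=x'\Omega x$.

For a continuous parameter $s\in[0,T]$ we define:

- $D_s$, the block diagonal matrix whose $i$-th block is $\min\{1,(i-s)_+\}I_n$;
- $J_s$, for $s>0$, the $nT\times n$ matrix that embeds $\mathbb R^n$ as block $\lceil s\rceil$;
- $G_s$, the matrix formed by the block rows $i>\lceil s\rceil$ of $G$.

Further, let

$$N_s=G_s'(G_sD_sG_s')^{-1}G_s,\qquad \Pi_s=I-D_sN_s,\qquad K_s=\Pi_sD_s,$$

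with $N_s=0$ if $G_s$ has no rows. The matrix $K_s$ is the conditional covariance of $x\sim\mathcal N(0,D_s)$ given $G_sx$, so $0\le K_s\le I$. Between integers, differentiation gives

$$\dot D_s=-J_sJ_s',\qquad \dot K_s=-\Pi_sJ_sJ_s'\Pi_s'. \tag{3}$$

Let $B$ be an auxiliary $n$-dimensional Brownian motion on $[0,T]$, and let $E_s$ denote conditional expectation at time $s$ in its filtration. Let $L^2$ be the space of square integrable $\mathbb R^{nT}$-valued functionals of $B$, with norm $\|\cdot\|$. Define

$$Z^0=-G'\Gamma^{-1}m+\int_0^T\Pi_sJ_s\,dB_s,\qquad \mathcal Ka=K_0Ea+\int_0^TK_s\,d(E_sa),\quad a\in L^2. \tag{4}$$

Thus $Z^0$ is a normal vector. Since $K_T=0$, integration by parts gives

$$\mathcal Ka=\sum_{t=0}^{T-1}(K_t-K_{t+})E_ta+\int_0^T\Pi_sJ_sJ_s'\Pi_s'\,E_sa\,ds. \tag{5}$$

None of these objects involves $V$. The innovation law enters only through

$$g(x)=\operatorname*{argmin}_y\Big\{V(y)+\tfrac12|y-2x|^2\Big\}-x. \tag{6}$$

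For standard normal innovations, $g=0$. For innovations that are independent over time, $g(x)=(g_1(x_1),\dots,g_T(x_T))$. For independent Laplace coordinates with density $\frac12e^{-|y|}$, the map acts on each coordinate as $-x$ if $|x|\le\frac12$ and as $x-\operatorname{sign}x$ otherwise.

Given any history up to period $t$, the remaining market again has the form (1), with horizon $T-t$. It inherits (A), and it inherits (B) with the same $\kappa$. In the theorem, $m,G,\Lambda,\Omega,Z^0,\mathcal K$ and $g$ refer to this remaining market.

**Theorem 1.** *Let returns and predictors follow (1), and assume (A). Then (2) has an almost surely unique solution, which is given at each period $t=0,\dots,T-1$ as follows.*

*(a) The equation*

$$\zeta=\mathcal T\zeta:=Z^0+(2\mathcal K-I)\,g(\zeta) \tag{7}$$

*has a solution in $L^2$. For every solution,*

$$w_t^*=\frac{\theta^*}{\alpha W_t\prod_{i=t+2}^TR_{f,i}},\qquad \theta^*=\Lambda\big(m+2G\,Eg(\zeta)\big). \tag{8}$$

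*(b) Let $\zeta^0=Z^0$ and $\zeta^{j+1}=\frac12(\zeta^j+\mathcal T\zeta^j)$. Then $\theta^{(j)}=\Lambda(m+2G\,Eg(\zeta^j))$ converges to $\theta^*$.*

*(c) Under (B), the solution of (7) is unique. If $\theta^{(j)}$ is formed from $\zeta^0=Z^0$ and $\zeta^{j+1}=\mathcal T\zeta^j$, then*

$$|\theta^{(j)}-\theta^*|_\Omega\le\frac{2\rho^{\,j+1}}{1-\rho}\,\|g(Z^0)\|. \tag{9}$$

**Proof.** Write $H$ for relative entropy and $x_t(e)=(m+Ge)_t$. A *martingale law* is a law on $\mathbb R^{nT}$ with finite moments of all orders under which each $x_t$ has conditional mean zero given $e_{<t}$. The constants $c,C>0$ may change from line to line.

*Step 1. Existence and duality.* Put $f_T=\exp(-V)$ and

$$f_{t-1}(e_{<t})=\inf_{\theta\in\mathbb R^k}\int\exp(-\theta'x_t)\,f_t\,de_t. \tag{10}$$

By Jensen's inequality, every density $q$ on $\mathbb R^n$ with finite moments and $\int x_tq\,de_t=0$ satisfies

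$$-\log f_{t-1}\le\int q\log(q/f_t)\,de_t. \tag{11}$$

We show by backward induction that $f_t$ is log-concave and

$$\exp\{-C(1+|e_{\le t}|)^d\}\le f_t\le C\exp\{-c|e_{\le t}|\}. \tag{12}$$

For $t=T$ this follows from (A), since an integrable log-concave function decays exponentially. The upper bound passes to $t-1$ on taking $\theta=0$. For the lower bound, use (11) with a normal $q$ of unit covariance. Its mean can be chosen affine in $e_{<t}$ so as to center $x_t$, because $G_{tt}$ has full row rank. Log-concavity is preserved by integration (Prékopa (1973)) and by taking infima.

For fixed $e_{<t}$, the integral in (10) is lower semicontinuous in $\theta$ and strictly convex where finite. It tends to infinity with $|\theta|$, because $f_t>0$. The set where it is finite contains $0$, and this set is open, again by exponential decay. Hence there is a unique minimizer $\theta^*_{t-1}(e_{<t})$, measurable in $e_{<t}$, and the gradient vanishes there. Therefore

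$$q_t=\exp(-\theta_{t-1}^{*\prime}x_t)\,f_t/f_{t-1}$$

is a log-concave density in $e_t$ that centers $x_t$ and gives equality in (11).

Integrating successively over $e_T,\dots,e_1$ shows that the expectation in (2) is at least $f_0$. Equality holds exactly when $\theta_t=\theta_t^*$ almost surely for all $t$. Conditioning on a history changes the subsequent $f_i$ only by a common constant factor. It is therefore enough to prove (a)–(c) for $t=0$.

Let $Q$ have density $q_1\cdots q_T$. Equality in (11), together with (12), gives

$$c\int|e_t|q_t+\int q_t\log q_t\le C(1+|e_{<t}|)^d.$$

Comparison with the density proportional to $\exp(-c|e_t|/2)$ gives $\int q_t\log q_t\ge-\frac c2\int|e_t|q_t-C$. So the first moment and the entropy of $q_t$ are polynomially bounded in $e_{<t}$. Every log-concave density satisfies $(\int|y|^rq)^{1/r}\le C_r\int|y|q$ for $r\ge1$ (Borell (1974)). Hence $Q$ has all moments and is a martingale law.

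For any martingale law $\tilde Q$ with finite relative entropy and conditional densities $\tilde q_t$, telescoping gives

$$H(\tilde Q|P)=-\log f_0+\sum_{t=1}^TE_{\tilde Q}\Big[\int\tilde q_t\log(\tilde q_t/f_t)\,de_t+\log f_{t-1}\Big].$$

By (11),

$$H(\tilde Q|P)\ge-\log f_0=H(Q|P). \tag{13}$$

*Step 2. Representation by a drift.* We use two facts from Föllmer (1985), as stated in Lehec (2013, Proposition 1 and Theorem 2).

(i) If $B$ is a Brownian motion in some filtration and $u$ is a progressively measurable drift, the law of $B+\int u\,ds$ has entropy at most $\frac12E\int|u|^2ds$ relative to Wiener measure.

(ii) Under a law that is absolutely continuous with respect to Wiener measure, the coordinate process has such a decomposition in its own filtration, with equality in (i).

Let $\gamma$ be the standard normal law on $\mathbb R^{nT}$. Weight Wiener measure by $dQ/d\gamma$, evaluated at the $T$ unit increments of the path. We work on this probability space, with its augmented coordinate filtration $(\mathcal G_s)$, and take $B$ and $u^*$ from (ii). Until the end of Step 6, $E_s$, $L^2$ and $\mathcal K$ refer to $(\mathcal G_s)$.

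Let $\mathbb H$ be the Hilbert space of progressive drifts with $\|u\|^2=E\int_0^T|u_s|^2ds<\infty$. Put

$$Z^u=\int_0^TJ_s(dB_s+u_s\,ds),\qquad \mathcal C=\{u\in\mathbb H: E_{t-1}x_t(Z^u)=0\text{ for all }t\}.$$

The set $\mathcal C$ is closed and affine. The vector $Z^*=Z^{u^*}$ consists of the unit increments of the path, so it has law $Q$. Also $\frac12\|u^*\|^2=H(Q|\gamma)<\infty$. The bridges of the path between integer times remain independent of the increments, and therefore $u^*\in\mathcal C$.

If $u\in\mathcal C$ and $Z^u$ has all moments, then its law $Q^u$ is a martingale law. By (i), and because taking images does not increase relative entropy,

$$F(u):=\tfrac12\|u\|^2+E\big[V(Z^u)-\tfrac12|Z^u|^2\big]-\tfrac{nT}2\log2\pi\ \ge\ H(Q^u|P).$$

Equality holds at $u^*$. By (13), $u^*$ minimizes $F$ among these drifts.

*Step 3. The projection onto $\mathcal C$.* Define $\mathcal A:L^2\to\mathbb H$ by $(\mathcal Aa)_s=J_s'E_sa$. Its adjoint is $\mathcal A^*u=\int J_su_s\,ds$, and $\|\mathcal A\|\le1$. We claim that the projection $u$ of $\mathcal Aa$ onto $\mathcal C$ satisfies

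$$Z^u=Z^0+\mathcal Ka. \tag{14}$$

Write $a_s=E_sa$. Define an $\mathbb R^{kT}$-valued martingale $\Theta$ starting at $\Theta_0=\Gamma^{-1}(m+Ga_0)$. At time $s$, its blocks $i\le\lceil s\rceil$ stay constant, and the remaining blocks have increment

$$(G_sD_sG_s')^{-1}G_s(J_s\,dB_s+D_s\,da_s).$$

Then block $i$ of $\Theta_T$ is $\mathcal G_{i-1}$-measurable, and $G'd\Theta_s=N_s(J_sdB_s+D_sda_s)$.

Set $u_s=J_s'(a_s-G'\Theta_s)$. By (3), $D_0=I$ and $D_T=0$, integration by parts gives

$$\int_0^TJ_su_s\,ds=a_0-G'\Theta_0+\int_0^TD_s\,d(a_s-G'\Theta_s).$$

Consequently,

$$Z^u=-G'\Gamma^{-1}m+K_0a_0+\int_0^T\Pi_s(J_s\,dB_s+D_s\,da_s)=Z^0+\mathcal Ka.$$

We have $GK_0=0$ and $G_s\Pi_s=0$. Block row $i$ of $G$ belongs to $G_s$ for all $s\le i-1$. Thus $E_{i-1}x_i(Z^u)=0$, so $u\in\mathcal C$. For any $v\in\mathcal C$,

$$\langle\mathcal Aa-u,\,v-u\rangle=E\big[\Theta_T'G(Z^v-Z^u)\big]=0,$$

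because block $i$ of $G(Z^v-Z^u)$ has conditional mean zero given $\mathcal G_{i-1}$. This proves the claim.

Write $\mathcal C=u^0+\mathcal C_0$, where $\mathcal C_0$ is a closed subspace and $u^0\perp\mathcal C_0$. Let $\mathcal P$ be the projection onto $\mathcal C_0$. Then (14) says that $Z^{u^0}=Z^0$ and $\mathcal K=\mathcal A^*\mathcal P\mathcal A$. In particular,

$$\mathcal K=\mathcal K^*,\qquad 0\le\mathcal K\le I,\qquad\|2\mathcal K-I\|\le1. \tag{15}$$

*Step 4. The fixed point equation.* Since $Z^*$ has a density, $\psi^*=\nabla V(Z^*)$ exists almost surely. The subgradients of $V$ grow at most polynomially. Hence $\psi^*\in L^2$, and we may differentiate $EV$ along bounded perturbations of $Z^*$.

Let $a$ be bounded and put $v=\mathcal P\mathcal Aa$. Then $u^*+\varepsilon v\in\mathcal C$ and $Z^{u^*+\varepsilon v}=Z^*+\varepsilon\mathcal Ka$, where $\mathcal Ka$ is bounded by (5). The derivative of $F(u^*+\varepsilon v)$ vanishes at $\varepsilon=0$, so

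$$\langle u^*,v\rangle=E[(Z^*-\psi^*)'\mathcal Ka].$$

The left side equals $\langle u^*-u^0,\mathcal Aa\rangle=E[(Z^*-Z^0)'a]$. As $a$ is arbitrary and $\mathcal K$ is self-adjoint, the pair $(Z^*,\psi^*)$ solves

$$Z=Z^0+\mathcal K(Z-\psi),\qquad\psi\in\partial V(Z). \tag{16}$$

By (6), $\psi\in\partial V(Z)$ holds exactly when $Z=\zeta+g(\zeta)$ and $\psi=\zeta-g(\zeta)$ for $\zeta=(Z+\psi)/2$. Under this substitution, (16) is equivalent to (7).

*Step 5. The weights.* Fix $\delta\in\mathbb R^k$ and replace $m_1$ by $m_1+\varepsilon\delta$, keeping the other blocks of $m$. Step 1 applies to this market too. The functions $f_1,\dots,f_T$ are unchanged, and the new value of $f_0$ is at most $\exp(-\varepsilon\delta'\theta_0^*)f_0$. The translate of $Q$ by $-\varepsilon G'\Lambda'\delta$ is a martingale law for the new market. So (13) gives

$$E\big[V(Z^*-\varepsilon G'\Lambda'\delta)-V(Z^*)\big]\ge\varepsilon\delta'\theta_0^*.$$

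Letting $\varepsilon\to0$ from both sides, we obtain $\theta_0^*=-\Lambda G\,E\psi^*$.

Now let $(Z,\psi)$ be any square integrable solution of (16), and put $a=(Z-\psi)-(Z^*-\psi^*)$. By (15),

$$E[(Z-Z^*)'(\psi-\psi^*)]=\langle\mathcal Ka,\mathcal Ka-a\rangle\le0.$$

The integrand is the sum of the two nonnegative terms

$$V(Z^*)-V(Z)-\psi'(Z^*-Z)\quad\text{and}\quad V(Z)-V(Z^*)-\psi^{*\prime}(Z-Z^*).$$

Both must vanish almost surely. The vanishing of the first makes $\psi$ a subgradient at $Z^*$, so $\psi=\psi^*$. Finally, $G\,EZ=-m$ by (4) and (16), and $\psi=Z-2g(\zeta)$. This proves (8).

*Step 6. Convergence.* Put $y=x+g(x)$ and $\psi=x-g(x)$, and let $\Delta$ denote differences between two values of $x$. Convexity of $V$ gives

$$|\Delta x|^2-|\Delta g|^2=\Delta y'\Delta\psi\ge0.$$

Thus $g$ is nonexpansive, and by (15) so is $\mathcal T$. If a nonexpansive map $\mathcal T$ of a Hilbert space has a fixed point, the iterates of $(I+\mathcal T)/2$ converge weakly to a fixed point (Opial (1967)). Hence the sequence in (b) converges weakly to a solution $\zeta$. So does $\mathcal T\zeta^j=2\zeta^{j+1}-\zeta^j$. Since $GK_0=0$,

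$$G\,Eg(\zeta^j)=-m-G\,E\mathcal T\zeta^j\ \longrightarrow\ -m-G\,E\mathcal T\zeta=G\,Eg(\zeta).$$

Therefore $\theta^{(j)}\to\theta^*$.

Under (B), the standard inequality for smooth strongly convex functions (Nesterov (2004, Theorem 2.1.12)) reads

$$(\kappa^{1/2}+\kappa^{-1/2})\,\Delta y'\Delta\psi\ge|\Delta y|^2+|\Delta\psi|^2=2|\Delta x|^2+2|\Delta g|^2.$$

It follows that $|\Delta g|\le\rho|\Delta x|$. So $\mathcal T$ is a $\rho$-contraction, its fixed point is unique, and the sequence in (c) satisfies $\|\zeta^j-\zeta\|\le\rho^j\|g(Z^0)\|/(1-\rho)$. Since $(\Lambda G)(\Lambda G)'=\Omega^{-1}$, we have $|\Lambda Gx|_\Omega\le|x|$ for all $x$. This gives (9).

It remains to return to the filtration of $B$. Because $B$ is a $(\mathcal G_s)$-Brownian motion, a functional of $B$ has the same conditional expectations in both filtrations. Hence the two versions of $\mathcal T$ agree on the closed subspace of such functionals and leave it invariant. This subspace contains all iterates and therefore their weak limit. All assertions thus hold as stated. $\square$

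The ratio $\rho$ depends only on the shape of the innovation density. It does not depend on $T$, $k$, $p$ or $\Phi$, and the autoregression may even be explosive. The first approximation $\theta^{(0)}$ requires only an ordinary Gaussian integral.

For normal innovations the correction vanishes.

**Corollary 1.** *If the $e_t$ are independent and standard normal, then $\theta_t^*$ consists of the first $k$ components of*

$$\operatorname{Var}(\breve X_{>t}\mid\mathcal F_t)^{-1}E(\breve X_{>t}\mid\mathcal F_t),\qquad \breve X_{>t}=(\breve X_{t+1}',\dots,\breve X_T')'.$$

**Proof.** Here $g=0$, and $m$ and $\Gamma$ are the conditional mean and covariance in the remaining market. $\square$

We do not claim this special case as new. It is a form of the certainty equivalence principle of Whittle (1981), and the model is covered by Dolinsky and Zuk (2026).

For $p>0$, however, it differs from Theorem 1 of the preprint of Bodnar, Parolya and Schmid (2012), whose proof imposes $k+p$ linear equations on $k$ weights. To see the difference, take $T=2$, $k=p=1$, $r_{f,t}=0$, $\Phi=0$ and $\nu=(0,1)'$, with unit innovation variances and correlation $c\ne0$. Each return is centered and independent of the past, so the optimal position is zero by Jensen's inequality. The formula of the preprint gives $\theta_0=-c/(1-c^2)$.

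Without predictors, those authors found that only the next two periods matter. The following result extends their finding: under (B), looking $j+3$ periods ahead leaves an error that is geometrically small in $j$.

**Corollary 2.** *Let $p=0$ and $T\ge2$, and let the innovations be independent over time and satisfy (A). Then*

$$\theta_0^*=\Sigma_1^{-1}m_1-\Phi'\Sigma_2^{-1}(m_2-\Phi m_1)+2\Sigma_1^{-1/2}Eg_1(\zeta_1)-2\Phi'\Sigma_2^{-1/2}Eg_2(\zeta_2). \tag{17}$$

*Under (B), the approximation $\theta^{(j)}$ of Theorem 1(c) is unchanged if all periods after $j+3$ are deleted, and for every $\Phi$,*

$$|\theta_0^*-\theta^{(j)}|_\Omega\le2b\sum_{l>j}\rho^l\sqrt{l+3},\qquad b=\max_i\big|g_i\big(-(G^{-1}m)_i\big)\big|+\rho\sqrt{2k}.$$

**Proof.** The matrix $G^{-1}$ is block bidiagonal, with diagonal blocks $\Sigma_t^{-1/2}$ and subdiagonal blocks $-\Sigma_{t+1}^{-1/2}\Phi$. Substitution in (8) gives (17). It also gives $\Omega^{-1}=\Sigma_1^{-1}+\Phi'\Sigma_2^{-1}\Phi$, $K_0=0$ and $EZ^0=-G^{-1}m$.

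Let $t-1<s<t<T$ and $U_t=\Sigma_{t+1}^{-1/2}\Phi\Sigma_t^{1/2}$. For a vector $x$ with $x_{<t}=0$, the condition $G_sx=0$ means that $x_{t+1}=-U_tx_t$ and that all later blocks vanish. So $K_s$ is supported on the blocks $t,t+1$, where it equals

$$\begin{pmatrix}I\\-U_t\end{pmatrix}\big((t-s)^{-1}I+U_t'U_t\big)^{-1}\begin{pmatrix}I&-U_t'\end{pmatrix}.$$

Also $\Pi_sJ_s=K_sJ_s/(t-s)$, and $K_s=D_s$ in the last period. Thus $Z_i^0$ involves only periods up to $i+1$. Likewise, $(\mathcal Ka)_i$ involves only these periods and the blocks $a_{i-1},a_i,a_{i+1}$. By induction, $\zeta_i^j$ involves only periods up to $i+j+1$. Since $\theta^{(j)}$ uses the blocks $i=1,2$, it involves only periods up to $j+3$.

By (3), $\operatorname{Var}Z^0=\sum_t(K_{(t-1)+}-K_t)$. At most two terms contribute to each diagonal block, so $\operatorname{tr}\operatorname{Var}Z_i^0\le2k$ and $E|g_i(Z_i^0)|^2\le b^2$. Applying the contraction estimate in the market with horizon $\min\{T,l+3\}$ gives

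$$|\theta^{(l)}-\theta^{(l-1)}|_\Omega\le2\rho^l\,b\sqrt{l+3}.$$

Summation over $l>j$ completes the proof. $\square$

For a constant riskless rate, the first two terms of (17) are exactly those in Corollary 1 of Bodnar, Parolya and Schmid (2012).

## 3 Computation of the Weights

Formula (8) contains nested conditional expectations, so it is natural to ask whether it can be evaluated efficiently. General sampling methods for multistage problems have cost bounds that are exponential in the number of stages (see Lan and Zhou (2017)). Here the explicit form of $\mathcal K$ allows us to use the multilevel Picard method instead (see Beck, Jentzen and Kruse (2020) and Beck et al. (2023)). We count operations on real numbers, including elementary functions and uniform and normal draws.

**Theorem 2.** *Let the innovations be independent over time and satisfy (B). Suppose that $c_0^{-1}I\le\Sigma_t\le c_0I$ for all $t$ and $\|\Phi^j\|\le c_0\lambda^j$ for all $j\ge0$, where $0<\lambda<1$. Put*

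$$b=\sqrt n+\max_i|m_i|+\max_i|g_i(0)|.$$

*For every $\varepsilon\in(0,1]$ there is a simulation estimator with $E|\hat\theta-\theta_0^*|^2\le\varepsilon^2$ that uses at most $(2b/\varepsilon)^C$ evaluations of the maps $g_i$. The constant $C$ depends only on $\kappa,c_0,\lambda$. For fixed $\kappa,c_0,\lambda$, the number of other operations is polynomial in $n$, $T$ and $b/\varepsilon$.*

Each evaluation of $g_i$ is a deterministic strongly convex minimization in $n$ variables. The theorem applies to later periods by passing to the remaining market.

**Proof.** All constants depend only on $\kappa,c_0,\lambda$.

*Step 1. Decay of the matrices.* Call a block matrix *local* if its $(i,i')$ block has norm at most $C\exp(-\beta|i-i'|)$ for such constants $C,\beta>0$. Products of local matrices are local, and $G$ is local.

The matrix $S=G_sD_sG_s'$ is local and satisfies $S\ge cI$. Indeed, $D_s$ is the identity on the blocks after $\lceil s\rceil$, and the linear map from these innovations to the corresponding $Y_t$ has a bidiagonal inverse of norm at most $\sqrt{c_0}(1+c_0)$.

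To see that $S^{-1}$ is local, we use the conjugation argument of Combes and Thomas (1973). Let $\Delta_\tau=\operatorname{diag}(\exp(-\tau i)I)$. For any local $S$, summing over block diagonals shows that $\|\Delta_\tau S\Delta_\tau^{-1}-S\|\to0$ uniformly as $\tau\to0$. Hence $\|\Delta_\tau S^{-1}\Delta_\tau^{-1}\|\le2/c$ for small $\tau$ of either sign, which gives locality. It follows that $\Gamma^{-1}$, $\Pi_s$ and $K_s$ are local.

Let $\mu$ be Lebesgue measure on $[0,T]$ plus counting measure on $\{0,\dots,T-1\}$. Write (5) as $\mathcal Ka=\int C_sE_sa\,\mu(ds)$. Then, for some $\beta>0$,

$$\|(C_s)_{ii'}\|\le C\exp\{-\beta(|i-s|+|i'-s|)\},\qquad\|(\Lambda G)_i\|\le C\exp(-\beta i). \tag{18}$$

Only integer $s=t$ requires an explanation. Let $R$ be block row $t+1$ of $G$. Sequential Gaussian conditioning gives

$$C_t=-K_{t+}R'(RK_{t+}R')^{-1}RK_{t+}.$$

The middle factor is a diagonal block of $(G_tD_tG_t')^{-1}$, so it is bounded, and (18) follows.

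Put $\|a\|_\tau^2=\sum_i\exp(-2\tau i)E|a_i|^2$ and $\mathcal H=2\mathcal K-I$. By (4) and the Itô isometry,

$$\|\mathcal H\|_\tau\le\sup_s\|\Delta_\tau(2K_s-I)\Delta_\tau^{-1}\|\le1+o(1)\quad\text{as }\tau\to0.$$

Fix $0<\tau\le\beta/4$ and $\rho_1<1$ such that $\rho\|\mathcal H\|_\tau\le\rho_1$. Locality gives $E|Z_i^0|^2\le Cb^2$. By (7), both $\|\zeta-Z^0\|_\tau$ and $\|g(\zeta)\|_\tau$ are then at most some $b_0\le Cb$.

*Step 2. An unbiased estimator of $\mathcal H$.* Given a block index $i$ and a path $B$, draw $(s,i')$ from the density $\pi_i$ proportional to $\exp\{-\beta(|i-s|+|i'-s|)\}$, taken with respect to $\mu$ times counting measure. Let $B^s$ follow $B$ up to time $s$ and have fresh independent increments afterwards. With probability $\frac12$ each, set

$$(\hat{\mathcal H}a)_i=-2a_i(B)\qquad\text{or}\qquad(\hat{\mathcal H}a)_i=\frac{4(C_s)_{ii'}}{\pi_i(s,i')}\,a_{i'}(B^s).$$

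The conditional mean given $B$ is $(\mathcal Ha)_i$. For each $s$, the path $B^s$ is Brownian. Using (18) and

$$\exp(-2\tau i)\le\exp(-2\tau i')\exp\{\tfrac\beta2(|i-s|+|i'-s|)\},$$

we obtain $\|\hat{\mathcal H}a\|_\tau\le C_1\|a\|_\tau$. If $a$ uses additional independent randomness, the bound still holds, and the conditional mean is $\mathcal H$ applied to the average of $a$ over that randomness.

*Step 3. The multilevel recursion.* Fix an integer $M\ge2$. Put $\hat\zeta^0=Z^0$, interpret $g(\hat\zeta^{-1})$ as $0$, and define

$$\hat\zeta^j=Z^0+\sum_{l=0}^{j-1}\operatorname{Av}_{M^{j-l}}\hat{\mathcal H}\big[g(\hat\zeta^l)-g(\hat\zeta^{l-1})\big].$$

Here $\operatorname{Av}_N$ is an average of $N$ copies, and all copies are independent given $B$. Blocks are computed only when requested.

Let $\epsilon_j=\|\hat\zeta^j-\zeta\|_\tau$ and $\epsilon_{-1}=\|g(\zeta)\|_\tau$. The conditional means telescope, so the bias is at most $\rho_1\epsilon_{j-1}$. Adding the sampling errors gives

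$$\epsilon_j\le\rho_1\epsilon_{j-1}+C_1\sum_{l<j}M^{-(j-l)/2}(\epsilon_l+\epsilon_{l-1}).$$

Let $\sigma=(1+\rho_1)/2$, and choose $M$ so large that

$$\rho_1/\sigma+3C_1\sum_{l\ge1}(\sigma\sqrt M)^{-l}\le1.$$

Induction gives $\epsilon_j\le b_0\sigma^j$.

Let $n_j$ be the number of evaluations needed for one block of $g(\hat\zeta^j)$. Then $n_{-1}=0$, $n_0=1$ and

$$n_j\le1+\sum_{l<j}M^{j-l}(n_l+n_{l-1}).$$

Another induction gives $n_j\le(3M)^j$.

Finally, draw $i$ with probability $p_i$ proportional to $\exp(-\beta i)$. Let $\hat\theta$ be the average of $N$ independent copies of

$$\Lambda m+2p_i^{-1}(\Lambda G)_i\,g_i(\hat\zeta_i^j).$$

By (8) and (18), its root mean squared error is at most $Cb(\sigma^j+N^{-1/2})$. Taking $j=O(\log(2b/\varepsilon))$ and $N=O(b^2/\varepsilon^2)$ gives the stated number of evaluations.

No time discretization is needed. All indices and branching times can be drawn before the Brownian paths, and each path enters only through $Z^0$. For $t-1\le s_1<s_2\le t$, the increment $\int_{s_1}^{s_2}\Pi_sJ_s\,dB_s$ is centered normal with covariance $K_{s_1+}-K_{s_2}$. Polynomially many such increments suffice, and each is generated at polynomial cost. $\square$

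The next result shows that a small amount of negative curvature can destroy tractability. Hiding probability mass in a small region is a familiar device in lower bounds for sampling (see Chak (2024), He and Zhang (2025)).

**Theorem 3.** *Fix $\delta\in(0,1)$, and let $T=1$, $p=0$, $m=0$ and $\Sigma_1=I_k$. Consider the densities $\exp(-V)$ with all exponential moments finite for which $V+\delta|e|^2/2$ and $|e|^2-V$ are convex. Suppose a randomized algorithm accesses $V$ only through at most $N$ evaluations of $V-V(0)$, $\nabla V$ or $g$. If, for every such density, it returns $\theta_0^*$ with error less than $\frac12$ with probability at least $\frac23$, then $N\ge\frac13\exp(ck)$, where $c>0$ depends only on $\delta$.*

**Proof.** Choose $\eta\in(0,\frac12)$ such that $a=(1+\delta)/(1+\eta)^2$ satisfies $a(1-\eta)^2>1$. Define $h$ by $h(0)=0$ and $h'(y)=\min\{y_+,R\}$. For a unit vector $v$, put, up to normalization,

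$$V_v(e)=\tfrac12|e|^2-a\,h(v'e-\eta|e|).$$

Its gradient is Lipschitz, and its Hessian lies between $-\delta I$ and $(1+a\eta)I\le2I$ almost everywhere. Since $h$ grows linearly, the density belongs to the stated class.

The optimal position solves $\int v'e\,\exp(-\theta'e-V_v)\,de=0$. Suppose $|\theta|\le1$. The integral over $\{v'e\le0\}$ is bounded independently of $R$. The rest is at least $\int(v'e)_+\exp(-|e|-V_v)\,de$, which tends to infinity with $R$ by monotone convergence, because $a(1-\eta)^2>1$. Hence $|\theta_0^*|>1$ for large $R$. For the standard normal density, in contrast, $\theta_0^*=0$.

Outside the cone $\{v'e>\eta|e|\}$, all three kinds of evaluation agree with those of the standard normal density. If $v$ is uniform on the sphere, a fixed point lies in this cone with probability at most $\exp(-k\eta^2/2)$ (Ball (1997, Lemma 2.2)).

Run the algorithm on both densities with the same random numbers. With probability at least $\frac23-N\exp(-k\eta^2/2)$, the runs coincide and the output has norm less than $\frac12$. Such an output is wrong for $V_v$, so this probability is at most $\frac13$. The claim follows with $c=\eta^2/2$. $\square$

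## 4 Summary

The exact solutions of the multi-period exponential utility problem with autoregressive returns discussed in Section 1 assume normality. We have derived the optimal weights for every positive log-concave innovation density whose logarithm grows at most polynomially, with any number of assets and predictors. They consist of the Gaussian weights and a correction determined by equation (7).

The solution is exact, but in general it is the limit of an explicit iteration and not an elementary expression. Under (B), the iteration converges at a geometric rate that depends only on $\kappa$. Under the further independence, stability and scale conditions of Theorem 2, the optimal position can be computed at polynomial cost.

We have not optimized the exponent in Theorem 2 or tested the method on data. Portfolio constraints, delayed information and estimation of the innovation density are not treated here.
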